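# Nonlinear Acceleration of Stochastic Gradient Descent by Replaying the Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized nonlinear acceleration (RNA) can be run offline on the checkpoints of stochastic gradient descent (SGD), but its accelerated rates are only known when the sampling noise is negligible. We show that acceleration depends on how the samples are drawn. If one random list of samples is replayed at every epoch, RNA solves any interpolating sum of $n$ convex quadratics with condition number $\kappa$ from $\tilde O(n+\sqrt{n\kappa})$ steps of plain, constant-step SGD. This is optimal up to logarithms, while SGD alone needs order $\kappa$ steps. With fixed extrapolation weights, the same rate holds at every accuracy for analytic neural networks whose initial loss is below an explicit inverse-polynomial threshold. If the samples are instead redrawn or reshuffled at every pass, no affine combination of $n/10$ checkpoints improves on the worst-case complexity of SGD by more than a logarithmic factor.

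## 1 Introduction

Stochastic gradient descent converges linearly on least-squares problems that can be fitted exactly, in $O(\kappa\log(1/\varepsilon))$ steps. Accelerated stochastic methods [1, 13, 18] replace $\kappa$ by $n+\sqrt{n\kappa}$, which is optimal [17]. They use additional sequences and parameters tuned to the condition number, and standard momentum does not give the same gain in general [15].

Scieur, Oyallon, d'Aspremont and Bach [23] proposed to leave the training algorithm alone. They store the parameters after each pass over the data and extrapolate these checkpoints with RNA [22]. Their experiments concern SGD on neural networks, but their theorem concerns a deterministic linear map with a symmetric matrix. An epoch of SGD is random, has a nonsymmetric Jacobian, and is nonlinear for a network. Whether their procedure can improve the complexity of SGD was left open.

Each of these obstacles has been studied separately. Noise [21] and nonlinearity [2, 22] have been treated as perturbations of a linear iteration. Since the perturbation is multiplied by extrapolation weights that grow exponentially with the window, these bounds give the accelerated rate only when it is exponentially small. Nonsymmetric iterations were analyzed in [6] through their numerical range, which must then be located for each algorithm.

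Accelerating a sweep through the data in a fixed order is also an old idea [5]. Bertrand and Massias [4] applied it to coordinate descent, and Oswald and Zhou [20] studied relaxation methods after one random reordering. These results do not give the optimal stochastic complexity. In fact, a fixed permutation can be slower than random sampling by a factor of order $n^2$, even on problems where all permutations are equivalent [24].

Here we fix a random list whose length exceeds $n$ by a polylogarithmic factor, and replay it. The main technical step shows that the resulting product of random matrices approximates the corresponding power of the gradient descent matrix in a *relative* sense, at all scales of the spectrum. It yields two upper bounds, which we complement with a lower bound.

- On quadratics, the RNA algorithm of [23] reaches the optimal complexity up to logarithms (Theorem 3.3).
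- On analytic networks, one offline linear combination of checkpoints reaches the same complexity. The condition on the initial point does not depend on the window or on the accuracy (Theorem 4.1).
- With fresh samples, as in standard training, offline acceleration by more than a logarithmic factor is impossible in the worst case (Theorem 5.1).

To our knowledge, these are the first near-optimal complexity bounds for offline extrapolation of SGD that do not assume small sampling noise.

## 2 Nonlinear Acceleration with Replay

### 2.1 Replayed stochastic gradient

We minimize $f=\frac1n\sum_{i=1}^n f_i$ in the interpolation setting, where the $f_i$ have a common minimizer. Draw $i_1,\dots,i_m$ independently and uniformly from $\{1,\dots,n\}$, *once*, and set

$$
g=g_{i_m}\circ\cdots\circ g_{i_1},\qquad g_i(x)=x-h\nabla f_i(x),\qquad x_k=g(x_{k-1}). \tag{1}
$$

This is SGD with batch size one, with the random seed reset every $m$ steps. We call $m$ steps an *epoch* and $n$ steps a *pass*. Throughout, $\|\cdot\|$ denotes the Euclidean norm or the associated operator norm.

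### 2.2 Extrapolation algorithm

---

**Algorithm 1** Offline RNA [23] on replayed SGD

**Input:** Checkpoints $x_0,\dots,x_N$ from (1), regularization $\lambda\ge0$.

1. Form $R=[x_1-x_0,\dots,x_N-x_{N-1}]$.
2. Find $c$ minimizing $\|Rc\|^2+\lambda\|c\|^2$ subject to $\mathbf 1^\top c=1$.

**Output:** $x_{\rm extr}=\sum_{k=1}^Nc_kx_k$.

---

**Intuition.** Fresh samples perturb each checkpoint independently, and large weights amplify these perturbations. Replayed samples perturb the iteration matrix instead, in the same way at every epoch, so the checkpoints of a quadratic problem form an exact Krylov sequence. It remains to show that the perturbed matrix is as favorable to extrapolation as a symmetric one.

**Complexity.** We count stochastic gradient steps, of which there are $mN$. Algorithm 1 adds $O(N^2)$ inner products and one $N\times N$ linear system, and does not access the data.

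**Numerical precision.** As in [23], the analysis is in exact arithmetic. The weights we construct may be as large as $3^N$. The last step of the proof of Theorem 5.1 shows that large weights are unavoidable offline.

## 3 Optimal Convergence Rate for Quadratic Losses

In this section,

$$
f_i(x)=\tfrac12(x-x^*)^\top A_i(x-x^*),\qquad 0\preceq A_i\preceq LI,\qquad H=\frac1n\sum_{i=1}^nA_i, \tag{2}
$$

where $x^*$ is the minimizer closest to $x_0$. All errors $x_k-x^*$ lie in the range of $H$. We work on this space, of dimension $d$, and assume $H\succeq\mu I$ there.

Let $\kappa=L/\mu$, and let $\rho\in[1,\kappa]$ satisfy $A_i\preceq\rho H$ for all $i$. The value $\rho=\min\{n,\kappa\}$ is always admissible. In general, $\rho$ is a uniform version of the statistical condition number of [13].

For a failure probability $\delta\in(0,1)$, we run (1) with

$$
h=\frac1{\ell L},\qquad m=\lceil\ell\rho\rceil,\qquad\text{where}\quad \ell\ge2000\,\log^2(16\kappa)\,\log(16d\kappa/\delta). \tag{3}
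$$

The analysis uses the constants

$$
\gamma=\frac{\rho}{2\kappa}\le\frac12,\qquad\theta=\frac1{4\log(16\kappa)}<\frac1{11},\qquad r=1-\frac\gamma4,\qquad D=\frac{\gamma\theta}3. \tag{4}
$$

### 3.1 The matrix of one epoch

We have $g(x)-x^*=M(x-x^*)$, where $M=M_m$ and

$$
M_t=(I-hA_{i_t})\cdots(I-hA_{i_1}),\qquad M_0=I.
$$

Let $Q=I-hH$ and $E=I-Q^m$. General concentration bounds for matrix products [12, 14] give an additive error of order $hL\sqrt{m\log d}$ between $M$ and $Q^m$, which can be much larger than one here. We need an error that is small compared with $E$.

**Lemma 3.1.** *We have $\gamma I\preceq E\preceq I$. With probability at least $1-\delta$,*

$$
I-M=E^{1/2}(I-\Delta)E^{1/2}\qquad\text{with}\quad\|\Delta\|\le\theta. \tag{5}
$$

The proof uses the martingale decomposition of [14]. Relative approximation of nonsymmetric matrices, and its use in a stopping argument, appear in work on directed Laplacians [10].

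We need the matrix Freedman inequality [25, Corollary 1.3]. Suppose $d\times d$ martingale differences $Z_s$ satisfy $\|Z_s\|\le b$, and both $\sum_s\mathbb E_sZ_sZ_s^\top$ and $\sum_s\mathbb E_sZ_s^\top Z_s$ have norm at most $v$ almost surely. Here $\mathbb E_s$ is the expectation given the steps before $s$. Then

$$
\mathbb P\Big(\Big\|\sum_sZ_s\Big\|\ge a\Big)\le2d\exp\Big(-\frac{a^2/2}{v+ab/3}\Big). \tag{6}
$$

*Proof.* The inequality $(1-x)^m\le1/(1+mx)$ on $[0,1]$ gives $E^{-1}\preceq I+(mhH)^{-1}$. Since $mh\mu\ge\rho/\kappa$, this proves the first claim. It also shows that, for every $i$,

$$
\|\sqrt h\,A_i^{1/2}E^{-1/2}\|^2\le hL+\rho/m\le\eta,\qquad\text{where}\quad\eta=2/\ell. \tag{7}
$$

For $s\le t\le m$, define $\Delta_t=E^{-1/2}(M_t-Q^t)E^{-1/2}$ and

$$
X_{t,s}=\sqrt h\,A_{i_s}^{1/2}E^{-1/2}Q^{t-s},\qquad Y_s=\sqrt h\,A_{i_s}^{1/2}M_{s-1}E^{-1/2}.
$$

Telescoping gives $M_t-Q^t=\sum_{s\le t}Q^{t-s}h(H-A_{i_s})M_{s-1}$, that is,

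$$
\Delta_t=\sum_{s\le t}\big(\mathbb E_s[X_{t,s}^\top Y_s]-X_{t,s}^\top Y_s\big). \tag{8}
$$

Set $U_t=\sum_{s\le t}Y_s^\top Y_s$ and $V_t=\sum_{s\le t}\mathbb E_s[Y_s^\top Y_s]$. Let $\tau$ be the first $t\le m$ at which $\|\Delta_t\|>\theta$ or $\|V_t-U_t\|>1$, with $\tau=\infty$ if there is none. It suffices to prove $\mathbb P(\tau\le m)\le\delta$.

We first bound the increments. By (7), $\|X_{t,s}\|^2\le\eta$. For $s\le\tau$, the matrix

$$
E^{1/2}M_{s-1}E^{-1/2}=Q^{s-1}+E\Delta_{s-1}
$$

has norm at most $2$. Hence $\|Y_s\|^2\le4\eta$, whatever the value of $i_s$.

We next bound the accumulated second moments. For the first factor,

$$
\sum_{s\le t}\mathbb E_s[X_{t,s}^\top X_{t,s}]=E^{-1}\sum_{j<t}Q^{2j}hH\preceq I.
$$

For the second factor, we use $(I-hA_i)^2\preceq I-hA_i$ and then $(I-M_t)^\top(I-M_t)\succeq0$ to get

$$
\sum_{s\le t}M_{s-1}^\top hA_{i_s}M_{s-1}\preceq I-M_t^\top M_t\preceq2I-M_t-M_t^\top .
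$$

For $t<\tau$ this implies $U_t\preceq2I-\Delta_t-\Delta_t^\top\preceq3I$, so $V_t\preceq4I$. One more increment has norm at most $4\eta\le1$, and therefore $V_{\min\{\tau,m\}}\preceq5I$.

Now stop the martingales at $\tau$. For each fixed $t$, the stopped sum (8) has increments bounded by $4\eta$, and its two variance sums are bounded by $4\eta$ and $5\eta$. The stopped martingale $V-U$ has increments bounded by $4\eta$ and variance sum bounded by $20\eta$.

If $\tau\le m$, then one of the first $m$ sums has norm greater than $\theta$, or the last one has norm greater than $1$. By (6),

$$
\mathbb P(\tau\le m)\le2d(m+1)e^{-\theta^2/(12\eta)}\le4d\kappa\ell\,e^{-\theta^2\ell/24}.
$$

The right-hand side decreases in $\ell$ over the range (3). At the smallest allowed value, writing $b=\log(16d\kappa/\delta)$, we have $\theta^2\ell/24\ge5b$ and $\log\ell\le4b$. The bound is then at most $4d\kappa e^{-b}\le\delta$. ■

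### 3.2 Polynomials on a thin lens

Let $W(M)=\{v^*Mv:v\in\mathbb C^d,\ \|v\|=1\}$ be the numerical range of $M$, and define

$$
\Lambda=\{z\in\mathbb C:|\operatorname{Im}z|\le4\theta(1-|z|^2)\},\qquad\Omega=r\Lambda .
$$

The lens $\Lambda$ is a compact convex subset of the closed unit disc. It contains $[-1,1]$ and the disc $|z|\le2\theta$.

**Lemma 3.2.**

1. *The set $\Lambda$ is closed under multiplication. Every point within distance $D$ of $r^2\Lambda$ is interior to $\Omega$.*
2. *If (5) holds, then $W(M)\subset r^2\Lambda$.*
3. *For each $K\ge0$ there is a real polynomial $p_K$ of degree at most $K$ with $p_K(1)=1$, whose coefficient vector has norm at most $3^K$, and such that*
$$
\max_\Omega|p_K|\le\min\{1,\,3e^{-K\sqrt\gamma/3}\}.
$$

*Proof.* For $z,w\in\Lambda$,

$$
|\operatorname{Im}zw|\le|z||\operatorname{Im}w|+|w||\operatorname{Im}z|\le4\theta(|z|+|w|)(1-|zw|)\le4\theta(1-|zw|^2).
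$$

By convexity, $\Omega=r^2\Lambda+r(1-r)\Lambda$. The second summand contains the disc about zero of radius $r\gamma\theta/2>D$. This proves the first claim.

Under (5), every $z\in W(M)$ has the form $1-a+aw$ with $a\in[\gamma,1]$ and $|w|\le\theta$. Put $s=a-(1-r^2)\ge a/2$. Then

$$
\frac z{r^2}=\frac{1-a}{r^2}\cdot1+\frac s{r^2}\cdot\frac{aw}s
$$

is a convex combination of $1$ and a point of modulus at most $2\theta$. This proves the second claim.

For the third, we use Faber polynomials as in [3]. Let $\varphi=\arctan(8\theta)$. The map $(z-1)/(z+1)$ sends the exterior of $\Lambda$ onto the sector $|\arg|<\pi-\varphi$. The conformal map from the exterior of $\Lambda$ onto the exterior of the unit disc is therefore

$$
\Phi=\frac{1+q}{1-q},\qquad q(z)=\Big(\frac{z-1}{z+1}\Big)^\alpha,\qquad\alpha=\frac\pi{2(\pi-\varphi)}\le\frac12+3\theta .
$$

Since $3\theta\log(8/\gamma)\le3/4$,

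$$
\log\Phi(1/r)\ge2q(1/r)\ge2(\gamma/8)^\alpha\ge2e^{-3/4}\sqrt{\gamma/8}\ge\sqrt\gamma/3 .
$$

Let $\Phi_K$ be the polynomial part of $\Phi^K$ at infinity, which is real by symmetry. For a convex set, $|\Phi_K-\Phi^K|\le1$ on the exterior and the boundary [16, Theorem 2]. In particular, $|\Phi_K|\le2$ on $\Lambda$.

If $\Phi(1/r)^K\ge3$, take $p_K(z)=\Phi_K(z/r)/\Phi_K(1/r)$. Otherwise take $p_K=1$. In both cases $|p_K|\le\min\{1,3\Phi(1/r)^{-K}\}$ on $\Omega$.

Finally, $|p_K|\le1$ on $[-r,r]$. Bernstein's growth inequality gives $|p_K|\le(r^{-1}+\sqrt{1+r^{-2}})^K\le3^K$ on the unit circle, and Parseval's identity bounds the coefficients. ■

### 3.3 Convergence bound

**Theorem 3.3.** *Run (1) on the problem (2) with the parameters (3). With probability at least $1-\delta$, for all $x_0$, $N\ge1$ and $\lambda\ge0$, the output of Algorithm 1 satisfies*

$$
\|x_{\rm extr}-x^*\|\le\frac{18\kappa}\rho\left(\exp\Big(-\frac{N-1}5\sqrt{\frac\rho\kappa}\Big)\|x_0-x^*\|+3^{N-1}\sqrt\lambda\right).
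$$

*In particular, for $\lambda=0$, the distance to $x^*$ is reduced by a factor $\varepsilon\in(0,1)$ after*

$$
O\Big(\ell\sqrt{\rho\kappa}\,\log\frac{2\kappa}{\rho\varepsilon}\Big)
$$

*stochastic gradient steps.*

*Proof.* Assume (5). Then $\|I-M\|\le12/11$ and $\|(I-M)^{-1}\|\le11/(10\gamma)$. We also have $\|M\|\le1$, since $M$ is a product of contractions.

The $k$-th column of $R$ is $M^{k-1}(M-I)(x_0-x^*)$, so

$$
x_{\rm extr}-x^*=M(M-I)^{-1}Rc .
$$

The coefficients of $p_{N-1}$ are feasible in Algorithm 1. Hence

$$
\|Rc\|\le\|p_{N-1}(M)\|\,\|I-M\|\,\|x_0-x^*\|+3^{N-1}\sqrt\lambda .
$$

By [11], $\|p(M)\|\le(1+\sqrt2)\max_{W(M)}|p|$ for every polynomial $p$. Lemma 3.2 now gives

$$
\|x_{\rm extr}-x^*\|\le\frac9\gamma\Big(e^{-(N-1)\sqrt\gamma/3}\|x_0-x^*\|+3^{N-1}\sqrt\lambda\Big).
$$

Substituting $\gamma=\rho/(2\kappa)$ proves the bound. The number of steps is $mN$. ■

With $\rho=n$, after decreasing $\mu$ if necessary so that $\kappa\ge n$, the complexity is $\tilde O(n+\sqrt{n\kappa})$. This choice requires only $L$, $n$ and upper bounds on $\log\kappa$ and $\log d$. For smaller $\rho$, the bound has the form $\sqrt{\rho\kappa}$ obtained in [13] with a specially designed method. Larger values of $\rho$ give a partial acceleration with fewer checkpoints.

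The dependence on $n$ and $\kappa$ is optimal up to logarithms, by the block construction of [17]. For $\kappa\ge2n$, let each $f_i$ be a worst-case quadratic with spectrum in $[n\mu,L]$ on its own block of coordinates. A constant fraction of the blocks must then receive $\Omega(\sqrt{\kappa/n})$ gradients each.

Theorem 3.3 also covers ridge regression with noisy labels. The minimizer of $\frac1{2n}\|Zw-y\|^2+\frac\mu2\|w\|^2$ is the $w$-component of the least-norm solution of the consistent system $Zw+\sqrt{n\mu}\,v=y$. The rows of this system define a problem of the form (2), with $\kappa=n+\max_i\|z_i\|^2/\mu$, where the $z_i$ are the rows of $Z$.

## 4 Optimal Convergence Rate for Neural Networks

Let $F_i(x)$ be the prediction of a network with parameters $x$ on sample $i$, minus the label, and let $f_i=F_i^2/2$. The loss need not be convex, and its minimizers need not be isolated.

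Fix $x_0$ and a norm $|\cdot|\ge\|\cdot\|$ on the complexified parameter space. We make two assumptions.

- **(A1)** Each $F_i$ extends holomorphically to the complex ball $|x-x_0|<S$, where $|\nabla F_i(x)|\le\sqrt L$.
- **(A2)** The Jacobian $J$ of $F=(F_1,\dots,F_n)$ at $x_0$ satisfies $JJ^\top\succeq n\mu I$.

Put $a_i=\nabla F_i(x_0)$ and $A_i=a_ia_i^\top$. Section 3 applies to these matrices with $d=\rho=n\le\kappa=L/\mu$. We use (3) and (4) with these values.

### 4.1 Convergence bound

**Theorem 4.1.** *Assume (A1), (A2) and*

$$
\varepsilon_0:=\sqrt{2f(x_0)/\mu}\ \le\ 10^{-9}\,\theta^3\kappa^{-9/2}\,S. \tag{9}
$$

*With probability at least $1-\delta$, the checkpoints (1) converge to a point $x_\infty$ with $f(x_\infty)=0$, and the following holds for every $N$. If $c_0,\dots,c_N$ are the coefficients of $p_N$, then $x_{\rm extr}=\sum_{k=0}^Nc_kx_k$ satisfies*

$$
\sqrt{2f(x_{\rm extr})/L}\ \le\ |x_{\rm extr}-x_\infty|\ \le\ \frac{5000\,\kappa^2}\theta\exp\Big(-\frac N5\sqrt{\frac n\kappa}\Big)\,\varepsilon_0 .
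$$

*In particular, $O(\ell\sqrt{n\kappa}\log(2\kappa/\varepsilon))$ stochastic gradient steps reduce the loss by a factor $\varepsilon$.*

The proof builds on a classical fact about analytic iterations: nonlinear terms create geometric sequences whose ratios are products of eigenvalues, and extrapolation can remove such sequences (see [8]). Since $\Lambda$ is closed under multiplication, the polynomial $p_N$ damps all of them at once.

*Proof.* Assume (5). We regard $M$ as an operator on the complex span $\mathcal N$ of the $a_i$, with the Euclidean norm. Note that $D=n\theta/(6\kappa)$ and $mhL\le2n$. Set

$$
s_0=\frac{\theta^2S}{30000\,\kappa^{5/2}},\qquad V=\frac{1536\,\kappa^2\varepsilon_0}\theta .
$$

By (9), $\varepsilon_0\le V\le s_0/7$.

*Step 1: factoring the epoch map.* Let $u(x)=J^+F(x)\in\mathcal N$, where $J^+$ is the pseudoinverse. Then $F_i(x)=a_i^\top u(x)$ and $\|u(x_0)\|\le\varepsilon_0$. Writing $J(x)$ for the Jacobian at $x$, the Schwarz lemma gives

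$$
|\nabla F_i(x)-a_i|\le2\sqrt L\,\frac{|x-x_0|}S,\qquad\|J^+(J(x)-J)\|\le2\sqrt\kappa\,\frac{|x-x_0|}S. \tag{10}
$$

Consider one step $y'=y-h\nabla F_i(y)a_i^\top u(y)$, so that $|y'-y|\le hL\|u(y)\|$. Suppose that $y$ and $y'$ are within distance $13ns_0<S$ of $x_0$. If $\bar J$ is the average Jacobian on the segment $[y,y']$, then

$$
u(y')=\big(I-hJ^+\bar J\,\nabla F_i(y)\,a_i^\top\big)u(y).
$$

The matrix $J^+J$ is the orthogonal projector onto $\mathcal N$. By (10), the matrix in parentheses therefore differs from the contraction $I-hA_i$ by at most $4hL\sqrt\kappa\cdot13ns_0/S$.

Over $m$ steps these differences sum to at most $104n^2\sqrt\kappa\,s_0/S\le D^2/8$. The product of the first $t$ such matrices thus differs from $M_t$ by at most $e^{D^2/8}-1\le D^2/4$, and has norm at most $2$.

Start an epoch at a complex point $x$ with $|x-x_0|<s_0$. By (10), $\|u(x)\|\le3s_0$. By induction on the steps, $\|u\|\le6s_0$ throughout the epoch and the total displacement is at most $12ns_0$, so all steps stay in the required ball. We obtain holomorphic matrix functions on $|x-x_0|<s_0$ such that

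$$
u(g(x))=\mathcal M(x)u(x),\qquad g(x)=x-\mathcal P(x)u(x), \tag{11}
$$

with $\|\mathcal M(x)-M\|\le D^2/4$ and $|\mathcal P(x)v|\le4n\|v\|$ for $v\in\mathcal N$.

*Step 2: mixtures of geometric sequences.* Call a sequence $(v_k)_{k\ge0}$ in a finite-dimensional complex normed space a *mixture of mass at most $\beta$* if

$$
v_k=\int_\Omega\zeta^k\,d\nu(\zeta)
$$

for a vector measure $\nu$ of total variation at most $\beta$.

Apply a $j$-linear map of norm at most one, term by term, to $j\ge2$ mixtures. The result is a mixture whose mass is at most the product of their masses. Indeed, its measure is the image of the product measure under multiplication. By Lemma 3.2, this measure is supported in $r^2\Lambda\subset\Omega$.

Call a sequence $(y_k)$ of parameters *admissible* if $y_k=b+v_k$, where $|b-x_0|\le V$ and $(v_k)$ is a mixture of mass at most $V$ for the norm $|\cdot|$.

Let $\Psi$ be holomorphic and bounded by $\beta$ on $|x-x_0|<s_0$. By Cauchy's estimate and polarization, its Taylor term of order $j$ at $b$ is given by a $j$-linear map of norm at most $\beta\,(7e/(6s_0))^j$. So, for an admissible sequence, $\Psi(y_k)-\Psi(b)$ is a mixture of mass at most

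$$
\beta\sum_{j\ge1}(e/6)^j\le\beta. \tag{12}
$$

*Step 3: an invariant set of sequences.* Given an admissible $(y_k)$, define

$$
u_0=u(x_0),\quad u_{k+1}=\mathcal M(y_k)u_k,\qquad y'_0=x_0,\quad y'_{k+1}=y'_k-\mathcal P(y_k)u_k. \tag{13}
$$

We show that $(y'_k)$ is admissible. Put $B=\mathcal M(b)$ and $C_k=\mathcal M(y_k)-B$. By (12), applied to $\mathcal M-M$, the sequence $(C_k)$ is a mixture of mass at most $D^2/4$. Moreover,

$$
u_k=B^ku_0+\sum_{j<k}B^{k-1-j}C_ju_j. \tag{14}
$$

Outside the interior of $\Omega$, Lemma 3.2 gives

$$
\|(\zeta I-M)^{-1}\|\le1/\operatorname{dist}(\zeta,W(M))\le1/D.
$$

Since $\|B-M\|\le D/2$, the spectrum of $B$ is interior to $\Omega$, and $\|(\zeta I-B)^{-1}\|\le2/D$ on $\partial\Omega$. For $\omega\in r^2\Lambda$, expansion at infinity gives

$$
B^k=\frac1{2\pi i}\oint_{\partial\Omega}\zeta^k(\zeta I-B)^{-1}d\zeta,\qquad
\sum_{j<k}B^{k-1-j}\omega^j=\frac1{2\pi i}\oint_{\partial\Omega}\zeta^k\,\frac{(\zeta I-B)^{-1}}{\zeta-\omega}\,d\zeta .
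$$

The convex curve $\partial\Omega$ has length at most $2\pi$, and $|\zeta-\omega|\ge D$. The first formula shows that $(B^ku_0)$ is a mixture of mass at most $2\varepsilon_0/D$.

For any mixture $(v_k)$, the product $(C_kv_k)$ is a mixture supported in $r^2\Lambda$. By the second formula, the linear map

$$
(v_k)\mapsto\Big(\sum_{j<k}B^{k-1-j}C_jv_j\Big)
$$

therefore multiplies mass by at most $(2/D^2)(D^2/4)=1/2$. Summing the Neumann series for (14) shows that $(u_k)$ is a mixture of mass at most $4\varepsilon_0/D$.

Applying (12) to $\mathcal P$, we get $\mathcal P(y_k)u_k=\int_\Omega\zeta^kd\nu$ with mass at most $32n\varepsilon_0/D$. Thus

$$
y'_k=x_0-\int_\Omega\frac{d\nu}{1-\zeta}+\int_\Omega\zeta^k\frac{d\nu}{1-\zeta}.
$$

Since $|1-\zeta|\ge\gamma/4$, the measure $d\nu/(1-\zeta)$ has total variation at most $128n\varepsilon_0/(\gamma D)\le V$. Hence $(y'_k)$ is admissible.

*Step 4: identifying the trajectory.* By (11), if $y_k=x_k$ for $k\le j$, then $y'_k=x_k$ and $u_k=u(x_k)$ for $k\le j+1$. Start from the constant sequence $x_0$ and apply (13) repeatedly. For each $j$ we obtain an admissible sequence that agrees with $x_0,\dots,x_j$. Let $b_j$ be its constant term.

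We have $|x_k-b_j|\le Vr^k$ for $k\le j$. So $(x_k)$ converges to some $x_\infty$, and $b_j\to x_\infty$. Also $\|u(x_k)\|\le4\varepsilon_0r^k/D$, so $F(x_\infty)=0$.

For $j\ge N$, the identity $p_N(1)=1$ gives

$$
\Big|\sum_{k=0}^Nc_kx_k-b_j\Big|\le V\max_\Omega|p_N|\le V\min\{1,3e^{-N\sqrt\gamma/3}\}.
$$

Letting $j\to\infty$ proves the distance bound. Both $x_{\rm extr}$ and $x_\infty$ lie in the ball of (A1). Hence $|F_i(x_{\rm extr})|\le\sqrt L\,|x_{\rm extr}-x_\infty|$, which bounds the loss. ■

The weights in Theorem 4.1 are not those of Algorithm 1. They depend only on $N$, $n$ and $\kappa$. Since they are applied after training, several guesses of $\kappa$ can be compared on the same run.

### 4.2 Examples

**Final phase of training.** Consider a network of any depth with analytic activations, and an interpolating point at which the Jacobian has rank $n$. The constants $S$, $L$ and $\mu$ can be chosen uniformly near that point, so (9) holds on a neighborhood of it. ReLU networks are included when no preactivation vanishes there.

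**Lazy training.** Following [9], let $F_i(x)=\alpha(\phi_i(x)-\phi_i(x_0))-y_i$, where $\phi$ is an analytic network whose Jacobian at $x_0$ has rank $n$. The quantities $\kappa$, $S$ and $f(x_0)$ do not depend on $\alpha$, while $\mu$ is proportional to $\alpha^2$. Condition (9) then holds from initialization, with a scale $\alpha$ whose dependence on $\kappa$ is polynomial.

**Wide networks.** Let $F_i(x)=w^{-1/2}\sum_{j=1}^w\sigma_j\tanh(x_{(j)}^\top z_i)-y_i$, with fixed signs $\sigma_j$ and $\|z_i\|\le1$. Take $|x|=\sqrt w\max_j\|x_{(j)}\|$. Since $|\tanh'|\le2$ on the strip $|\operatorname{Im}z|\le\pi/4$, (A1) holds with $L=4$ and $S=\pi\sqrt w/4$. Under (A2), a width of order $\kappa^9\theta^{-6}f(x_0)/\mu$ suffices for all accuracies.

## 5 Lower Bound for Fresh Samples

We now show that the replay cannot be dropped. The result allows weights chosen with full knowledge of the problem and of the trajectory, as well as step-size schedules such as the linear decay used in [23].

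**Theorem 5.1.** *Let $n$ exceed an absolute constant and let $\kappa\ge n$. There is a problem (2) with $L=1$, $\mu=1/\kappa$ and dimension at most $n+O(\log\kappa)$, and a starting point $x_0$, with the following property.*

*Run SGD with independent uniform samples, or with an independent uniform permutation in each pass. Use any prescribed step sizes in $[\kappa^{-2},1]$ that are constant within each pass. Let $x_1,\dots,x_N$, with $N\le n/10$, be the iterates at the ends of prescribed distinct passes, all within the first*

$$
t\le\frac\kappa{1400\log\kappa}
$$

*steps. Then, with probability at least $1-n2^{-n/8}$,*

$$
\min_{\mathbf 1^\top c=1}\Big\|\sum_{k=0}^Nc_kx_k-x^*\Big\|\ge\frac15\|x_0-x^*\| .
$$

The problem has two blocks. Sampling noise in the first block forces the weights to be polynomially bounded, by a quantitative form of Odlyzko's counting argument [19]. The second block is deterministic, and uses the fact that polynomials with bounded coefficients obey a much stronger Markov inequality than general polynomials [7].

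*Proof.* Take $x^*=0$. Let $h_s$ be the size of step $s$, and let $0=t_0<t_1<\dots<t_N\le t$ be the times of the checkpoints.

*Step 1: the noisy block.* This block consists of $w=\lfloor n/2\rfloor$ planes, each initialized at $w^{-1/2}(1,0)^\top$. On plane $j$, let $A_i=(2/\kappa)I+\xi B_{ij}$, where $\xi=\kappa^{-12}$ and

$$
B_{2j-1,j}=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad B_{2j,j}=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad B_{ij}=0\ \text{ otherwise}.
$$

Put $\tilde h_s=h_s/(1-2h_s/\kappa)$ and $\pi_k=\prod_{s\le t_k}(1-2h_s/\kappa)\in[1/2,1]$. The component of $x_k$ in plane $j$ is $w^{-1/2}\pi_kv_{jk}$, where

$$
v_{jk}=(I-\xi\tilde h_{t_k}B_{i_{t_k},j})\cdots(I-\xi\tilde h_1B_{i_1,j})\,(1,0)^\top .
$$

Since $\sum_s\tilde h_s\le\kappa$, the terms of order greater than $q\in\{1,2\}$ in $\xi$ have total norm at most $(\xi\kappa)^{q+1}$.

For independent samples, take $q=1$ and let $y_{jk}$ be the second coordinate of $v_{jk}$ minus the first. To first order it equals

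$$
-1+\xi\sum_{s\le t_k}\tilde h_s\big(\mathbf 1_{i_s=2j-1}-\mathbf 1_{i_s=2j}\big).
$$

For reshuffling, take $q=2$ and let $y_{jk}$ be the second coordinate. The two nonzero matrices anticommute, so second-order terms from different passes cancel in this coordinate. To second order it equals

$$
-\xi\sum_{\text{passes}}\tilde h+\xi^2\sum_{\text{passes}}\pm\tilde h^2,
$$

where the sign is positive when $2j-1$ precedes $2j$. These signs are independent and uniform over planes and passes.

In both cases, the vectors $y_k=(y_{jk})_j\in\mathbb R^w$ have the form

$$
y_k=\beta_k\mathbf 1+\xi^q(G_1+\dots+G_k)+e_k,\qquad\|e_k\|\le2\sqrt w\,(\xi\kappa)^{q+1},\quad e_0=0, \tag{15}
$$

with scalars $\beta_k$ and independent random vectors $G_1,\dots,G_N$.

*Step 2: the weights are bounded.* We claim that, with the stated probability, each $G_k$ is at distance at least $\kappa^{-5}$ from

$$
\mathcal V_k=\operatorname{span}\big(\{\mathbf 1\}\cup\{G_l:l\ne k\}\big).
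$$

Fix $k$ and condition on the other vectors. For independent samples, also condition on which pair $\{2j-1,2j\}$, if any, is visited at each step. At least $w/2$ pairs are visited between $t_{k-1}$ and $t_k$, except with probability $2^w2^{-n}\le2^{-n/2}$. Under reshuffling, all pairs are visited.

Condition further on all signs except one per visited pair. The coordinates of $G_k$ are now independent, and at least $w/2$ of them are uniform on two values at least $2\kappa^{-4}$ apart.

In a basis matrix of $\mathcal V_k$, select $\dim\mathcal V_k\le N$ rows whose determinant has maximal modulus. By Cramer's rule, every coordinate of a vector in $\mathcal V_k$ is a fixed linear combination of the selected coordinates, with coefficients in $[-1,1]$.

If $G_k$ is within $\kappa^{-5}$ of $\mathcal V_k$, its selected coordinates thus determine each other coordinate up to an error $(N+1)\kappa^{-5}<\kappa^{-4}$. This has probability at most $2^{-(w/2-N)}\le2^{-n/8}$. A union bound over $k$ proves the claim.

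Work on this event, and let $\mathbf 1^\top c=1$. The full initial vector will have squared norm at most $3$. We may therefore assume that $\sum_kc_kx_k$ has norm at most $1$ on the noisy block, since otherwise the conclusion holds.

Let $T=\max_{1\le k\le N}|\sum_{l\ge k}c_l\pi_l|$, so that $\sum_{k\ge1}|c_k\pi_k|\le2NT$. By (15) and the claim,

$$
\sqrt{2w}\ \ge\ \Big\|\sum_kc_k\pi_ky_k\Big\|\ \ge\ \xi^qT\big(\kappa^{-5}-4N\sqrt w\,\xi\kappa^{q+1}\big)\ \ge\ \tfrac12\kappa^{-29}T .
$$

It follows that $\|c\|_1\le1+8NT\le\kappa^{31}$.

*Step 3: the deterministic block.* Let $K=\lceil32\log_2\kappa\rceil$. This block has coordinates $j=-K,\dots,K$. Every $A_i$ is diagonal on it, with entries $\lambda_j=(4j^2+1)/\kappa\le5K^2/\kappa\le1$. The initial coordinates are $(4j^2+1)^{-1/2}$, and their squares sum to at most $2$.

The squared norm of $\sum_kc_kx_k$ on this block is

$$
\sum_j\frac{P(\lambda_j)^2}{4j^2+1},\qquad\text{where}\quad P(z)=\sum_kc_k\prod_{s\le t_k}(1-h_sz),\quad P(0)=1 .
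$$

The coefficient of $z^l$ in $P$ has modulus at most $\|c\|_1(et/l)^l$. Since $t\le\kappa/(28K)$, each term of degree $l>K$ is at most $\|c\|_12^{-l}$ in modulus on $[0,5K^2/\kappa]$. The truncation $\tilde P$ of $P$ to degree $K$ therefore differs from $P$ by at most $\kappa^{31}2^{-K}\le1/20$ on this interval.

The expression $(\tilde P(\lambda_j)-1)/(4j^2+1)$ is a polynomial in $j$ of degree less than $2K$, so its finite difference of order $2K$ vanishes. With $b_j=\binom{2K}{K+j}/\binom{2K}K\le1$, this gives

$$
\sum_j(-1)^j\frac{b_j\tilde P(\lambda_j)}{4j^2+1}=\sum_j(-1)^j\frac{b_j}{4j^2+1}\ge1-\frac25,
$$

because the last terms alternate in sign and decrease in modulus with $|j|$. Hence

$$
\sum_j\frac{|P(\lambda_j)|}{4j^2+1}\ge\frac35-\frac2{20}=\frac12 .
$$

By the Cauchy–Schwarz inequality, the squared error on this block is at least $1/8\ge\|x_0\|^2/25$. ■

For example, take $\kappa=n^2$. With fresh samples, any combination of up to $n/10$ prescribed checkpoints needs $\Omega(n^2/\log n)$ steps on this problem. With replayed samples, Algorithm 1 needs $\tilde O(n^{3/2})$ steps and $\tilde O(\sqrt n)$ checkpoints. The lower bound is consistent with the modest speedup factors reported for offline RNA in [23].

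## 6 Conclusion

Offline extrapolation gives plain SGD the complexity of the optimal accelerated stochastic methods, up to logarithms, when a random list of samples is replayed. This holds for all interpolating quadratic problems, and for analytic networks in the final or lazy phase of training. With fresh samples, combining checkpoints gains at most a logarithmic factor in the worst case.

The constants and logarithmic factors are large, and we make no claim about practical performance. Our results do not cover momentum inside an epoch, networks far from their linearization, or the data-dependent weights of Algorithm 1 in the nonlinear case.
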